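\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A converse theorem on white noise stability of planar dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
{\small
\begin{quote}
\noindent{\bf Mathematics Subject Classification:} 93E15, 34D10, 60H10, 37B25
\end{quote}
\begin{quote}
\noindent{\bf Abstract.}
An autonomous planar system whose right-hand side has Lipschitz second derivatives is perturbed by non-degenerate white noise of small intensity $\mu$. We ask how long an equilibrium must withstand the noise before one can conclude that it is totally stable, that is, has arbitrarily small trapping neighbourhoods. We prove that a solution starting at an equilibrium which is not totally stable leaves a small disc in time $\mathcal O(\mu^{-2})$ with probability at least $e^{-C/\mu}$. Suppose, in addition, that all nearby equilibria lie in one connected set of equilibria, as they do for analytic systems. Then stability in probability for $t\leq e^{c/\mu}$, with a single $c>0$, is equivalent to total stability and implies stability for $t\leq e^{o(1/\mu^2)}$. Examples with non-degenerate noise show that $e^{c/\mu}$ cannot be replaced by $e^{o(1/\mu)}$, and that H\"older second derivatives are not enough.
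\medskip

\noindent{\bf Keywords:} random perturbation, total stability, converse theorem, exit time
\end{quote}}

\section{Problem statement}

Consider an autonomous system on the plane,
\begin{equation}\label{S}
\frac{dx}{dt}=f(x),\qquad x\in\mathbb R^2,\qquad f(0)=0,
\end{equation}
where $f$ is globally Lipschitz, and denote its flow by $\varphi_t$. We write $f\in\mathcal C^{2,1}$ if the second derivatives of $f$ exist and are locally Lipschitz. The perturbed system is the It\^o equation
\begin{equation}\label{P}
dy(t)=f(y)\,dt+\mu\,G(y,t)\,dw(t),\qquad y(0)=y_0,\qquad 0<\mu\ll1.
\end{equation}
The Wiener process $w$ has $m$ components. The $2\times m$ matrix $G$ is continuous, and is Lipschitz and of linear growth in $y$ uniformly in $t$. We put $\sigma=GG^*/2$, and denote by $B(x,r)$ the open disc with centre $x$ and radius $r$, with $B_r=B(0,r)$. Fix any $r_0>0$. For $h\geq1$ we use two classes of perturbations:
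$$
\mathcal A_h=\{G:\ \sigma\leq hI\ \text{ for }y\in B_{r_0},\ t\geq0\},\qquad
\mathcal E_h=\{G\in\mathcal A_h:\ \sigma\geq h^{-1}I\ \text{ there}\}.
$$

The following notion is taken from~\cite{Sul}.

\begin{Def}
The equilibrium $x=0$ is strongly stable in probability on the interval $[0;T(\mu)]$ uniformly for $G\in\mathcal P$ if for any $\varepsilon,\nu>0$ one can find $\delta,\Delta>0$ such that
$$
{\bf P}\Big(\sup_{0\leq t\leq T(\mu)}|y(t)|\geq\varepsilon\Big)\leq\nu
\quad\text{whenever}\quad |y_0|<\delta,\ \ \mu<\Delta,\ \ G\in\mathcal P.
$$
\end{Def}

We compare it with a property of the unperturbed system.

\begin{Def}
A nonempty compact set $K$ is a trapping region if $\varphi_t(K)\subset K$ for all $t\geq0$ and $\varphi_S(K)\subset\operatorname{int}K$ for some $S>0$. The equilibrium $x=0$ is totally stable if every disc $B_\varepsilon$ contains a trapping region $K\ni0$.
\end{Def}

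This is the geometric form of the classical stability under persistent bounded perturbations (see~\cite{Sei}). Every equilibrium in a trapping region $K$ is an interior point of $K$. Hence \emph{a connected set of equilibria that meets $K$ is contained in $K$.}

Let us recall what is known. Suppose there is a Lyapunov function $V$ comparable to $|x|^2$, with bounded second derivatives and $\dot V\leq-\gamma V$. Sultanov~\cite{Sul} proved, in any dimension and for non-autonomous systems, that for $\gamma>0$ the equilibrium is stable on every interval $[0;\mu^{-N}]$ uniformly in $\mathcal A_h$. For $\gamma=0$ his construction gives intervals of length $o(\mu^{-2})$. In the autonomous case, the theory of Freidlin and Wentzell~\cite{FW} shows that an attractor holds the solution for a time $e^{c/\mu^2}$. These results lead from the deterministic system to the stochastic one. The goal of this paper is to go in the opposite direction, and to find the length of the interval on which stability under white noise forces total stability.

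This calls for an upper bound on the exit time that uses only the absence of trapping regions. The closest result we know is qualitative. Fathi, Figalli and Rifford~\cite[Theorem~1.6]{FFR} proved that on a closed surface the chain recurrent set of a $\mathcal C^2$ field is the Aubry set of the Lagrangian $|\dot x-f(x)|^2/2$. This is a statement about the vanishing of the Freidlin--Wentzell action, and vanishing action only bounds the exit time by $e^{o(1/\mu^2)}$. Finer information is available for special flows, such as incompressible ones~\cite{BHN} and heteroclinic networks of hyperbolic saddles~\cite{BCP}; see also~\cite{LLZ} for the large drift limit of a planar eigenvalue problem.

We prove the bound $e^{C/\mu}$ for all planar fields of class $\mathcal C^{2,1}$ without trapping regions, when the noise is non-degenerate (Section~2). Under a connectedness condition on the equilibria, this gives a converse theorem with the threshold $e^{c/\mu}$ (Section~3). For non-degenerate noise, both the threshold and the smoothness are optimal (Section~4). Non-autonomous systems and higher dimensions are not treated.

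\section{Exit on a time interval of order $\mu^{-2}$}

For an open set $D$ put $\tau_D=\inf\{t\geq0:\ y(t)\notin D\}$.

\begin{Th}\label{Th1}
Let $f\in\mathcal C^{2,1}$, $h\geq1$, and let $D,D'$ be open sets with $\overline D\subset D'\subset B_{r_0}$.

{\rm(i)} If $K\subset D'$ is a trapping region, then there are $c,C>0$ such that
$$
{\bf P}(\tau_{D'}\leq T)\leq C(1+T)\,e^{-c/\mu^2}\qquad\forall\, y_0\in K,\ \ T>0,\ \ G\in\mathcal A_h.
$$

{\rm(ii)} There are $Q,\mu_0>0$ such that, if $y_0\in D$ belongs to no trapping region contained in $D'$, then
$$
{\bf P}(\tau_D\leq Q\mu^{-2})\geq e^{-Q/\mu}\qquad\forall\,\mu\leq\mu_0,\ \ G\in\mathcal E_h.
$$
For $D=B_\varepsilon$, $D'=B_{2\varepsilon}$ with $\varepsilon\leq\min\{1,r_0/2\}$, one can take $\mu_0=\varepsilon$ and $Q=Q_0\varepsilon$, where $Q_0$ does not depend on $\varepsilon$.
\end{Th}

Part (i) is standard, and part (ii) is the main estimate of the paper. To prove it, we attach to each point a thin tube along its trajectory, in which the logarithm of the exit probability can change in one direction only by a bounded amount. Each level of this logarithm either bounds a trapping region or is nearly attained throughout the middle part of a tube. Finally, there is room for only $\mathcal O(1/\mu)$ disjoint middle parts.

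Several ingredients are borrowed. Counting levels is the idea of Sard's theorem, as in~\cite{FFR}, and the trapping regions are built in the manner of Conley~\cite{Con}. The scale $\rho$ below is of the type used by Fefferman and Phong~\cite{FP}. The barrier in Step~3 is familiar from the Krylov--Safonov theory~\cite{KS}. The last estimate in Step~4 is an elementary case of the regularity of roots of smooth functions (see~\cite{GG}).

\begin{proof}
(i) Choose $\eta>0$ so that the closed $\eta$-neighbourhoods of $K$ and of $\varphi_S(K)$ lie in $D'$ and in $K$, respectively. By Gronwall's lemma and the exponential martingale inequality, a solution of \eqref{P} starting in $K$ stays $\eta$-close to the deterministic trajectory for time $S$, except with probability $Ce^{-c/\mu^2}$. It then remains in $D'$ and ends in $K$. It remains to sum over at most $1+T/S$ consecutive intervals.

(ii) Let $d_0$ be the distance from $D$ to the complement of $D'$. We pass to the variables $y/d_0$ and $Mt$, where $M\geq1$. The drift becomes $f(d_0\,\cdot)/(Md_0)$, and the intensity becomes $\mu/(d_0\sqrt M)$. We keep the old notation and write $D_s$ for the open $s$-neighbourhood of the new set $D$. Multiply the drift by a smooth compactly supported function equal to one on $D_1$. For large $M$ and $\mu_0=d_0$ we may then assume that
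\begin{equation}\label{norm}
|f|,\ |Df|,\ |D^2f|\leq1,\qquad |D^2f(x)-D^2f(z)|\leq|x-z|,\qquad \mu\leq1
\end{equation}
on the whole plane, with operator norms. Also, $h^{-1}I\leq\sigma\leq hI$ on $D_1$, and $y_0$ lies in no trapping region contained in $D_1$. We shall prove that
\begin{equation}\label{goal}
{\bf E}\,e^{-\mu\tau_D}\geq e^{-C/\mu}.
\end{equation}
In this proof $c,C$ denote positive constants depending only on $h$ and the diameter of the new set $D$, and $\asymp$ denotes two-sided bounds with such constants.

Since ${\bf E}e^{-\mu\tau_D}\leq{\bf P}(\tau_D\leq T)+e^{-\mu T}$, estimate \eqref{goal} gives ${\bf P}(\tau_D\leq(C+1)\mu^{-2})\geq e^{-(C+1)/\mu}$. In the original variables this is (ii) with $Q=(C+1)\max\{d_0^2,d_0\sqrt M\}$. For the discs we have $d_0=\varepsilon$, and $M$ can be chosen independently of $\varepsilon\leq1$ because $f(0)=0$. Thus the last assertion also follows from \eqref{goal}.

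\medskip
\emph{Step 1. Local scales.}
Put $\kappa(x,r)=|D^2f(x)|+r$. Let $\rho(x)$ be the least $r>0$ for which
\begin{equation}\label{rho}
|f(x)|\leq r^2\kappa(x,r),\qquad |Df(x)|\leq r\kappa(x,r),\qquad \mu^2\leq r^3\kappa(x,r),
\end{equation}
and let $\lambda(x)=\rho(x)\kappa(x,\rho(x))$. These functions are continuous, $\rho\leq1$, and $\rho^2\leq\lambda\leq2$.

If $r=\max\{\rho(x),|z-x|\}$, then Taylor's formula gives $|f(z)|\leq3r^2\kappa(x,r)$ and $|Df(z)|\leq2r\kappa(x,r)$. Since $\kappa(z,2r)\geq\kappa(x,r)$, we get $\rho(z)\leq2r$. Using this also with $x$ and $z$ exchanged, we obtain
\begin{equation}\label{slow}
\rho(x)/2\leq\rho(z)\leq2\rho(x),\qquad \lambda(z)\asymp\lambda(x)\qquad\text{for }|z-x|\leq\rho(x)/4.
\end{equation}

Let $L(v)=\max\{1,\ln(1/v)\}$ and $L(\infty)=1$. This function is non-increasing, and $L(Cv)\asymp L(v)$. Write $a\wedge b=\det(a,b)$ and $|f\wedge Df|=\max_{|e|=1}|f\wedge(Df)e|$. Define
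$$
q=\frac{|f|}{\lambda\rho}+\frac{|f\wedge Df|}{\lambda|f|}+\frac{\mu\sqrt\lambda}{|f|},\qquad
\ell=L(q),\qquad \vartheta=\frac{\ell}{\lambda},\qquad \omega=\mu\sqrt\vartheta,
$$
with $q=\infty$ at the equilibria. The functions $\vartheta$ and $\omega$ will be the duration and the width of the tubes. The factor $\ell$ serves to avoid a logarithmic loss near curves of equilibria.

When a point $x$ is fixed, the symbols $\rho,\lambda,\ell,\vartheta,\omega$ without an argument denote the values at $x$. We then use the \emph{local variables} $Z=(z-x)/\rho$ and $\lambda t$, and put
$$
F(Z)=\frac{f(z)}{\lambda\rho},\qquad \hat\mu=\frac{\mu}{\rho\sqrt\lambda},\qquad
\hat\omega=\frac\omega\rho=\hat\mu\sqrt\ell .
$$
One of the inequalities \eqref{rho} is an equality for $r=\rho$. Therefore
\begin{equation}\label{F}
\max\{|F(0)|,|DF(0)|,\hat\mu\}=1;\qquad |F|\leq3,\ \ |DF|\leq2,\ \ |D^2F|\leq1\ \ \text{ for }|Z|\leq1.
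\end{equation}
Set
$$
\Theta=\frac{|F\wedge DF|}{|F|},\qquad \hat q=|F|+\Theta+\frac{\hat\mu}{|F|},\qquad \hat\ell=L(\hat q).
$$
Then $\hat\ell(0)=\ell$, and $\hat\ell(Z)\asymp\ell(z)$ for $|Z|\leq1/4$ by \eqref{slow}. Moreover,
\begin{equation}\label{small}
|F|,\ \ \Theta,\ \ \hat\mu/|F|\ \leq\ e^{-\hat\ell}\qquad\text{wherever }\hat\ell>1.
\end{equation}
In particular, $\hat\mu\leq e^{-2\ell}$ if $\ell>1$. Hence in all cases $\ell\hat\mu\leq1$, and
\begin{equation}\label{bounds}
|F(0)|+\hat\mu\leq6e^{-\ell},\qquad \frac12\leq\vartheta\leq\frac{\rho}{\mu\sqrt\lambda}\leq\frac1\mu,\qquad \frac\mu2\leq\omega\leq1.
\end{equation}

\medskip
\emph{Step 2. Tubes.}
Fix $x$, and let $a=1/100$ and $\xi(s)=\varphi_s(x)$. The \emph{tube} of $x$ is the union of the discs $B(\xi(s),a\omega)$ over $0\leq s\leq a\vartheta$. We claim that the following holds for such $s$ and for $z\in B(\xi(s),a\omega)$.
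\begin{itemize}
\item[(T1)] $|z-x|\leq\rho/4$, $\ \vartheta(z)\asymp\vartheta$, and $\omega(z)\asymp\omega$.
\item[(T2)] $|f(z)-k(s,z)f(\xi(s))|\leq C\omega/\vartheta$, where $k$ is a Lipschitz function with values in $[1/2;3/2]$.
\item[(T3)] The set of $s'\in[0;a\vartheta]$ with $|\xi(s')-z|<a\omega$ has measure at most $C\omega\vartheta/(\omega+\vartheta|f(z)|)$.
\end{itemize}

We work in the local variables and denote the images of $z$ and $\xi(s)$ by $Z$ and $\Xi$. The derivative of the unit vector $F/|F|$ has norm $\Theta/|F|$. So in the unit disc the three terms of $\hat q$ have local Lipschitz constants at most $2$, $\,1+2\Theta/|F|$ and $2\hat\mu/|F|^2$. Their sum does not exceed $3\hat q/|F|$. Since $|F|>\hat\mu$ wherever $\hat\ell>1$, the functions $\hat\ell$ and $\ln(|F|+\hat\mu)$ are Lipschitz, with constants $6$ and $2$, with respect to the length element $|dZ|/(|F|+\hat\mu)$.

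Join $0$ to $\Xi$ along the trajectory, and $\Xi$ to $Z$ by a segment. In this metric the path has length at most $a\ell+a\sqrt\ell\leq2a\ell$. As long as it stays in the unit disc, \eqref{bounds} gives $|F|+\hat\mu\leq6e^{-(1-4a)\ell}$ on it. Its Euclidean length is then at most $12a\ell e^{-(1-4a)\ell}<1/4$. Thus the path never leaves the disc $|Z|\leq1/4$, and
\begin{equation}\label{ell}
|\hat\ell(Z)-\ell|\leq12a\ell\leq\ell/2.
\end{equation}
Together with \eqref{slow}, this proves (T1).

Property (T2) means that $|F(Z)-kF(\Xi)|\leq C\hat\omega/\ell$. If $\ell\leq10$, we take $k=1$. If $\ell>10$, then \eqref{small} and \eqref{ell} yield
\begin{equation}\label{half}
\Theta(\Xi)\leq e^{-\ell/2},\qquad
|F(Z)-F(\Xi)|\leq2a\hat\mu\sqrt\ell\leq2a\sqrt\ell\,e^{-\ell/2}|F(\Xi)|\leq|F(\Xi)|/2 .
\end{equation}
In this case we take $k=F(Z)\cdot F(\Xi)/|F(\Xi)|^2\in[1/2;3/2]$. Since $\hat\omega\leq\sqrt\ell\,e^{-2\ell}$, Taylor's formula gives
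$$
|F(Z)-kF(\Xi)|=\frac{|F(\Xi)\wedge F(Z)|}{|F(\Xi)|}\leq\Theta(\Xi)\,\hat\omega+\hat\omega^2\leq C\hat\omega/\ell .
$$

For (T3) we must bound the measure, in the local time, by $C\min\{\ell,\hat\omega/|F(Z)|\}$. The bound $a\ell$ is trivial, and it suffices if $\ell\leq10$ and $|F(Z)|\leq4\hat\omega$. In the remaining cases the speed of the trajectory is at least $|F(Z)|/2$ at all the times in question, by \eqref{F} or \eqref{half}. Its direction turns at a rate at most $\Theta$. The total angle is at most $2a\ell$ for $\ell\leq10$ and at most $a\ell e^{-\ell/2}$ for $\ell>10$, so it is less than one. Hence the projection of the trajectory on its initial direction is increasing. At the times in question this projection has speed at least $|F(Z)|/4$ and lies in an interval of length $2a\hat\omega$. This proves (T3).

\medskip
\emph{Step 3. Passage through a tube.}
By (T1) there is an absolute constant $b>0$ such that $b\omega(z)\leq a\omega(x)/4$ whenever $z$ is in the tube of $x$. Define
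$$
u(y)=\inf_G{\bf E}_y\,e^{-\mu\tau_D},\qquad
U(z)=-\ln\inf_{B(z,\,b\omega(z))}u\ \in[0;\infty].
$$
Here $y$ is the initial point, and $G$ runs over the matrices with $h^{-1}I\leq\sigma\leq hI$ on $D_1$. This class is invariant under time shifts, and $u=1$ outside $D$. We claim that, in the tube of any point $x$,
\begin{equation}\label{step}
U(z_1)\leq U(z_2)+C_0\quad\text{if}\quad z_i\in B(\xi(s_i),a\omega/4),\quad s_1,s_2\in[0;a\vartheta],\quad s_2-s_1\geq a\vartheta/3,
\end{equation}
where $C_0>0$ depends only on $h$.

Start the solution at any $y(0)\in B(z_1,b\omega(z_1))$, and put $R=b\omega(z_2)$. Then $R\asymp\omega$ and $R\leq a\omega/4$. Let $p(s)$ be the affine function with $p(s_1)=y(0)-\xi(s_1)$ and $p(s_2)=z_2-\xi(s_2)$. On $[s_1;s_2]$ we have $|p|\leq a\omega/2$ and $|p'|\leq3\omega/\vartheta$. Introduce a random clock $s(t)$ and a process $X(t)$ by
$$
\frac{ds}{dt}=k(s,y(t)),\quad s(0)=s_1,\qquad X=\frac{y-\xi(s)-p(s)}{R}.
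$$
Both are stopped at the first time $\zeta$ when $|X|=1$ or $s=s_2$. Then $X(0)=0$ and $\zeta\leq2a\vartheta\leq\vartheta$. Up to time $\zeta$ we have $y\in B(\xi(s),a\omega)$, so (T2) applies. If the tube lies in $D_1$, we obtain
$$
dX=\beta\,dt+\Gamma\,dw,\qquad |\beta|\leq C/\vartheta,\qquad (c/\vartheta)I\leq\Gamma\Gamma^*\leq(C/\vartheta)I .
$$
Put $v=1-|X|^2$. By It\^o's formula, the drift of $v^2$ equals
$$
-2v\,(2X\cdot\beta+\operatorname{tr}\Gamma\Gamma^*)+4|\Gamma^*X|^2\geq\frac{-Cv+4c(1-v)}{\vartheta}\geq-\frac{C_1v^2}{\vartheta}
$$
for a large constant $C_1$. Hence $e^{C_1t/\vartheta}v^2$ is a bounded submartingale up to time $\zeta$, and ${\bf P}(|X(\zeta)|<1)\geq e^{-C_1}$. On this event $y(\zeta)\in B(z_2,R)$, and $\mu\zeta\leq1$ by \eqref{bounds}. The strong Markov property now gives $u(y(0))\geq e^{-C_1-1}e^{-U(z_2)}$, which is \eqref{step}.

If the tube does not lie in $D_1$, then it does not meet $D$, since its diameter is at most $1/2$. In that case $U(z_1)=0$, and \eqref{step} is trivial.

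\medskip
\emph{Step 4. The number of disjoint tubes.}
Define the \emph{middle part} $\mathcal M(x)$ of the tube, and a density $g$, by
$$
\mathcal M(x)=\bigcup_{a\vartheta/3\leq s\leq2a\vartheta/3}B(\xi(s),a\omega/4),\qquad
g(z)=\frac1{\omega(z)\big(\omega(z)+\vartheta(z)|f(z)|\big)} .
$$
Integrate the area of the disc $B(\xi(s),a\omega/4)$ over these values of $s$. Fubini's theorem and (T3) give
$$
c\,\omega^2\vartheta\leq\int_{\mathcal M(x)}\frac{\omega\vartheta\,dz}{\omega+\vartheta|f(z)|}.
$$
In view of (T1), this is the first of the two inequalities
\begin{equation}\label{mass}
\int_{\mathcal M(x)}g\,dz\geq c,\qquad \int_{D_1}g\,dz\leq\frac C\mu .
\end{equation}

To prove the second one, we first show that for every $x$
\begin{equation}\label{cell}
\int_{B(x,\rho/8)}g\,dz\leq\frac C{\hat\mu}\int_{|Z|\leq1/8}\frac{dZ}{\hat\ell^{3/2}(|F|+\hat\mu)}\leq\frac C{\hat\mu}.
\end{equation}
The first inequality holds because $\omega(z)\asymp\rho\hat\mu\hat\ell^{1/2}$, $\ \vartheta(z)|f(z)|\asymp\rho\hat\ell|F|$, and $\hat\ell=1$ wherever $|F|\leq\hat\mu$. The second is clear if $\hat\mu=1$ or $|F(0)|=1$. By \eqref{F}, it remains to consider the case $|DF(0)|=1$.

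Choose orthonormal axes at angles $\pm\pi/4$ to a unit vector on which this norm is attained. Then $|\partial_iF(0)|\geq1/\sqrt2$ for both $i=1,2$. Put
$$
q_i=|F|+\frac{|F\wedge\partial_iF|+\hat\mu}{|F|}.
$$
Since $\hat q\leq q_1+q_2$, we have $\hat\ell^{-3/2}\leq C\sum_iL(q_i)^{-3/2}$. We integrate the $i$-th term over the square $|Z_1|,|Z_2|\leq1/8$ along the segments parallel to the $i$-th axis.

Let $H(t)$ be the restriction of $F$ to such a segment. The component of $H'$ along $\partial_iF(0)$ is at least $1/\sqrt2-\sqrt2/8>1/2$, so $|H(t)-H(t')|\geq|t-t'|/2$. Let $t_0$ be a minimum point of $|H|$, and put
$$
n_0=|H(t_0)|+\hat\mu,\qquad n(t)=n_0+|t-t_0|\leq5.
$$
Then $\max\{|H(t_0)|,|t-t_0|/4\}\leq|H(t)|\leq|H(t_0)|+2|t-t_0|$, and hence $|H|+\hat\mu\asymp n$. From $(H\wedge H')'=H\wedge H''$ we get $|H\wedge H'|\leq2n_0+Cn^2$. It follows that
$$
\min\{1,q_i\}\leq C\,(n+n_0/n).
$$
Indeed, $|H|\asymp n$ where $|H|\geq\hat\mu$, and $n_0/n\geq c$ where $|H|<\hat\mu$. Consequently,
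$$
\int\frac{dt}{L(q_i)^{3/2}(|H|+\hat\mu)}\leq
C\int_{n_0}^5\Big(L(n)^{-3/2}+L(n_0/n)^{-3/2}\Big)\frac{dn}n\leq C\int_0^5\frac{dn}{nL(n)^{3/2}}<\infty,
$$
and \eqref{cell} is proved.

By \eqref{slow}, a point $z$ belongs to $B(x,\rho(x)/8)$ for all $x\in B(z,\rho(z)/16)$, and $\rho(x)\asymp\rho(z)$ for these $x$. Multiplying \eqref{cell} by $\rho(x)^{-2}$ and integrating over $x\in D_2$, we find
$$
\int_{D_1}g\,dz\leq\frac C\mu\int_{D_2}\Big(\frac{\kappa(x,\rho(x))}{\rho(x)}\Big)^{1/2}dx .
$$
Where $|D^2f|\leq\rho$, the last integrand is at most $\sqrt2$. Elsewhere it is at most $2|D^2f|/|Df|^{1/2}$, by the second inequality in \eqref{rho}. The set where $Df=0$ and $D^2f\neq0$ has measure zero. Thus it suffices to bound $\int_{\{v'\neq0\}}|v'|\,|v|^{-1/2}dt$, where $v$ is the restriction of an entry of $Df$ to a segment of bounded length parallel to a coordinate axis.

On each component $J$ of $\{v'\neq0\}$ the function $v$ is monotone. The integral over $J$ is therefore at most $3|v(J)|^{1/2}$, where $|v(J)|$ is the length of the image. If $J$ is the whole segment, then $|v(J)|\leq2$. Otherwise $v'$ vanishes at an end of $J$, and $|v(J)|\leq|J|^2$ by \eqref{norm}. Summing over $J$ completes the proof of \eqref{mass}.

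\medskip
\emph{Step 5. Counting the levels.}
Let $0<\alpha\leq U(y_0)$ be finite, and put $A=\{z:\ U(z)\geq\alpha\}$. For $x\in A$ the disc $B(x,b\omega(x))$ meets $D$. Hence $x\in D_{1/4}$, and the tube of $x$ lies in $D_{1/2}$. Denote by $E(x)$ the disc of radius $a\omega(x)/4$ centred at the end point $\varphi_{a\vartheta(x)}(x)$.

Suppose that $E(x)\subset A$ for all $x\in A$. Let $O=\bigcup_{t\geq0}\varphi_t(A)$. By \eqref{bounds}, a forward trajectory starting in $A$ splits into arcs $\{\varphi_s(x):\ 0\leq s\leq a\vartheta(x)\}$ with $x\in A$, whose durations lie between $a/2$ and $S=1/\mu$. So $O\subset D_{1/2}$, and for every $z\in O$ there is $s\in[0;S]$ with $B(\varphi_s(z),a\mu/8)\subset O$. The set $O$ is forward invariant, and $|Df|\leq1$. Applying $\varphi_{S-s}$, we get
$$
B\big(\varphi_S(z),\,e^{-S}a\mu/8\big)\subset O\qquad\forall\,z\in O.
$$
Therefore $\overline O\subset D_1$ is a trapping region containing $y_0$, contrary to the hypothesis.

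So there exist $x_\alpha\in A$ and $z'\in E(x_\alpha)$ with $U(z')<\alpha$. For $z\in\mathcal M(x_\alpha)$, apply \eqref{step} to the pairs $(x_\alpha,z)$ and $(z,z')$:
$$
\alpha-C_0\leq U(z)\leq\alpha+C_0\qquad\forall\,z\in\mathcal M(x_\alpha).
$$
The sets $\mathcal M(x_\alpha)\subset D_1$ with $\alpha=3C_0,6C_0,\dots$, $\alpha\leq U(y_0)$, are thus pairwise disjoint. By \eqref{mass}, their number is at most $C/\mu$. Hence $U(y_0)\leq C/\mu$, which gives \eqref{goal} and proves the theorem.
\end{proof}

\begin{Rem}\label{R1}
If $D'$ contains no trapping region at all, then {\rm(ii)} holds for all initial points in $D$ and all initial times. By the Markov property,
\begin{equation}\label{tail}
{\bf P}(\tau_D>jQ\mu^{-2})\leq(1-e^{-Q/\mu})^j\quad\forall\, j\in\mathbb N,\qquad
{\bf E}\tau_D\leq Q\mu^{-2}e^{Q/\mu}.
\end{equation}
Take $\sigma=I$, $A=\mu^{-2}$ and a smooth domain $D$. Then \eqref{tail} shows that the principal Dirichlet eigenvalue of $-\Delta-Af\cdot\nabla$ in $D$ is at least $Q^{-1}e^{-Q\sqrt A}$ for large $A$.
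\end{Rem}

\section{Stability on an exponentially long time interval}

Let $\mathcal Z=\{x:\ f(x)=0\}$. We impose the following condition:
\begin{equation}\label{Z}
\text{all equilibria sufficiently close to $0$ lie in the connected component of $0$ in }\mathcal Z.
\end{equation}
It holds if the equilibrium is isolated. It also holds if $f$ is real analytic near the origin, since real analytic sets are locally connected~\cite{Loj}.

\begin{Th}\label{Th2}
Suppose that the planar field $f\in\mathcal C^{2,1}$ satisfies \eqref{Z}. Then the following properties of the equilibrium $x=0$ are equivalent.
\begin{itemize}
\item[(a)] It is totally stable.
\item[(b)] For every $h\geq1$ and every $T(\mu)\geq1$ with $\mu^2\ln T(\mu)\to0$, it is strongly stable in probability on $[0;T(\mu)]$ uniformly for $G\in\mathcal A_h$.
\item[(c)] For some $c>0$, some $h\geq1$ and one matrix $G\in\mathcal E_h$, it is strongly stable in probability on $[0;e^{c/\mu}]$.
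\end{itemize}
\end{Th}

\begin{proof}
A trapping region $K\subset B_\varepsilon$ that contains the origin contains a disc $B_\delta$. Hence (b) follows from (a) by Theorem~\ref{Th1}(i). Clearly (b) implies (c).

Assume (c). Take any $\varepsilon\leq\min\{1,r_0/2\}$ so small that $Q_0\varepsilon<c$ and that \eqref{Z} applies to all equilibria in $B_{2\varepsilon}$. If $B_{2\varepsilon}$ contained no trapping region, then \eqref{tail} would give ${\bf E}\tau_{B_\varepsilon}=o(e^{c/\mu})$ for $y_0=0$. Then ${\bf P}(\tau_{B_\varepsilon}\leq e^{c/\mu})\to1$, contrary to (c). So there is a trapping region $K\subset B_{2\varepsilon}$.

Let $\Omega$ be the unbounded component of $\mathbb R^2\setminus K$, and let $\widehat K=\mathbb R^2\setminus\Omega\subset B_{2\varepsilon}$. A trajectory leaving $\widehat K$ would meet $\partial\Omega\subset K$ and then stay in $K$. Thus $\widehat K$ is forward invariant. The set $\overline\Omega$ is connected, unbounded and disjoint from $\varphi_S(K)$. It therefore lies in the unbounded component of $\mathbb R^2\setminus\varphi_S(K)$, which is $\varphi_S(\Omega)$. This means that $\varphi_S(\widehat K)\subset\operatorname{int}\widehat K$, so $\widehat K$ is a trapping region.

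By the Poincar\'e--Bendixson theorem, $K$ contains an equilibrium or a closed orbit, and a closed orbit surrounds an equilibrium. In both cases $\widehat K$ contains an equilibrium, and with it the whole component of $\mathcal Z$ through that point. By \eqref{Z}, $0\in\widehat K$. Since $\varepsilon$ is arbitrarily small, (a) holds.
\end{proof}

\begin{Rem}
Without condition \eqref{Z}, total stability can still be recognized from the size of the exit probability. Let $f\in\mathcal C^{2,1}$, $G\in\mathcal E_h$, $y_0=0$ and $c>0$. By Theorem~\ref{Th1}, the equilibrium is totally stable if and only if, for every $\varepsilon>0$,
$$
{\bf P}\Big(\sup_{0\leq t\leq\mu^{-2}}|y(t)|\geq\varepsilon\Big)\leq e^{-c/\mu}\quad\text{for all sufficiently small }\mu.
$$
In that case the probability is at most $e^{-c(\varepsilon)/\mu^2}$ for small $\mu$, with some $c(\varepsilon)>0$.
\end{Rem}

\section{Examples}

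Both examples rest on Lyapunov functions for the operator $\mathcal L=f\cdot\nabla+\mu^2\operatorname{tr}(\sigma D^2)$, with $G\in\mathcal E_h$ and $\varepsilon<\min\{1,r_0\}$. They use the lower bound on $\sigma$. We do not know whether the interval in (c) can be shortened when stability is assumed uniformly in the larger class $\mathcal A_h$.

\medskip
1. \emph{The interval $[0;e^{c/\mu}]$ is optimal.} Consider the cubic system
$$
\frac{dx_1}{dt}=-x_1x_2^2,\qquad \frac{dx_2}{dt}=x_2(x_1^2-x_2^2),
$$
cut off outside a large disc. The function $V=|x|^2$ satisfies $\dot V=-2x_2^4$, so this is the case $\gamma=0$ of~\cite{Sul}. The equilibria near the origin form the line $x_2=0$. Hence \eqref{Z} holds, and the origin is not totally stable. Let us show that it is nevertheless strongly stable in probability on every interval $[0;T(\mu)]$ with $\mu\ln T(\mu)\to0$, uniformly for $G\in\mathcal E_h$.

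Put $A=4\sqrt h/\varepsilon$, $s=y_2/(A\mu)$, and
$$
H(y)=(1+s^2)^{-1/2}\exp\big(\beta|y|^2/\mu\big),\qquad 0<\beta\leq1.
$$
For $|y|\leq\varepsilon$ and $\mu\leq1$, direct differentiation gives
$$
\frac{\mathcal LH}{H}\leq-\frac{2\beta y_2^4}\mu-\frac{(y_1^2-y_2^2)s^2}{1+s^2}+\frac{\sigma_{22}(2s^2-1)}{A^2(1+s^2)^2}+10h\beta .
$$
If $|y|\geq\varepsilon/2$ and $|y_2|\leq\varepsilon/4$, then $y_1^2-y_2^2\geq\varepsilon^2/8\geq2\sigma_{22}/A^2$. The sum of the second and third terms is then at most
$$
-\frac{\varepsilon^2s^4/8+1/(hA^2)}{(1+s^2)^2}\leq-c_1,\qquad c_1=c_1(\varepsilon,h)>0.
$$
We fix $\beta\leq c_1/(10h)$. If $|y_2|\geq\varepsilon/4$, the first term dominates for small $\mu$. Thus $\mathcal LH\leq0$ for $\varepsilon/2\leq|y|\leq\varepsilon$, and $\mathcal LH\leq Ce^{\beta\varepsilon^2/(4\mu)}$ for $|y|\leq\varepsilon/2$. On the circle $|y|=\varepsilon$ we have $H\geq(\mu/2)e^{\beta\varepsilon^2/\mu}$. It\^o's formula now yields
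$$
{\bf P}(\tau_{B_\varepsilon}\leq T)\leq2\mu^{-1}(1+CT)\exp\Big(-\frac{3\beta\varepsilon^2}{4\mu}\Big)\qquad\forall\,|y_0|\leq\varepsilon/2 .
$$
This proves the claim. It also shows that the order $1/\mu$ of the exponent in Theorem~\ref{Th1}(ii) is attained.

\medskip
2. \emph{The smoothness $\mathcal C^{2,1}$ is optimal.} Let $0<\alpha<1$ and $2+\alpha<k<3$. We construct a field $f\in\mathcal C^{2,\alpha}$ satisfying \eqref{Z} for which the origin is not totally stable, but is strongly stable in probability on $[0;\exp(\mu^{-p})]$ for every $0<p<6/(k+3)$, uniformly for $G\in\mathcal E_h$. Since $6/(k+3)>1$, property (c) holds while (a) fails.

Let $(r,\theta)$ be polar coordinates. For $i,j\geq1$ consider the disjoint intervals
$$
J_{ij}=\Big(2^{-i}\big(1+\tfrac1{j+1}\big);\ 2^{-i}\big(1+\tfrac1j\big)\Big).
$$
Let $\eta_{ij}(r)\geq0$ be rescaled copies of one smooth bump function, supported in $J_{ij}$ and equal to one on its middle third. For $r\in J_{ij}$ and $j\geq j_i$ put
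$$
\dot r=\eta_{ij}\,\omega^k\sin\psi,\qquad \dot\theta=-\eta_{ij}\,\omega^k(1-\cos\psi),\qquad
\omega=2^{-j},\quad \psi=\frac r\omega-\theta,
$$
and let $f=0$ elsewhere. The derivatives of order $n\leq3$ of this piece of $f$ are bounded by $C_i\omega^{k-n}$. Its $\mathcal C^{2,\alpha}$ norm is therefore at most $C_i\omega^{k-2-\alpha}$. We choose $j_i$ so that the sum of these norms over $j\geq j_i$ is at most $2^{-i}$. Then $f\in\mathcal C^{2,\alpha}$.

Every circle $|x|=r$ meets $\mathcal Z$ in one point or is contained in $\mathcal Z$. So the compact set $\mathcal Z\cap\overline B_1$ is mapped onto $[0;1]$ by $x\mapsto|x|$ with connected fibres, and hence is connected. Consequently \eqref{Z} holds, and the origin is not totally stable.

Given $\varepsilon$, fix $i$ with $2^{1-i}<\varepsilon$ and take $\delta=2^{-i}$. The constants below may depend on $i$, $h$ and $k$. For small $\mu$, let $j\geq j_i$ be the largest index with $\omega^{k+3}\geq\mu^2$, and let $[r_1;r_2]$ be the middle third of $J_{ij}$. In the annulus $r_1\leq r\leq r_2$ put
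$$
H=e^{\Lambda W},\qquad \Lambda=\beta\omega^{-2},\qquad W=\frac r\omega+3\cos\psi-\sin\psi\cos\psi .
$$
Then $dW=d\theta+\Phi(\psi)\,d\psi$ with $\Phi(\psi)=-(3-2\sin\psi)\sin\psi$. For $\omega\leq1/50$,
\begin{align*}
f\cdot\nabla W&=-\omega^k(1-\cos\psi)+\Phi(\psi)\big(\omega^{k-1}\sin\psi+\omega^k(1-\cos\psi)\big)\\
&\leq-\tfrac12\omega^{k-1}\sin^2\psi-\tfrac12\omega^k(1-\cos\psi).
\end{align*}
We have $\omega^{-1}\leq|\nabla\psi|\leq C\omega^{-1}$, $\ |D^2\psi|\leq C\omega^{-1}$, and $|\nabla W|^2\leq C(1+\omega^{-2}\sin^2\psi)$. Since $\mu^2\leq\omega^{k+3}$, it follows that
$$
\frac{\mathcal LH}{\Lambda H}\leq-\Big(\frac12-C\beta\Big)\omega^{k-1}\sin^2\psi-\frac{\omega^k}2(1-\cos\psi)
+\mu^2\Big(\Phi'(\psi)\,\sigma\nabla\psi\cdot\nabla\psi+\frac C\omega+\frac{C\beta}{\omega^2}\Big).
$$
Fix a small $\beta>0$. Since $\Phi'(0)=-3$, the last bracket is negative for small $\omega$ when $\psi$ lies in a fixed neighbourhood of $2\pi\mathbb Z$. Outside this neighbourhood the last term is $\mathcal O(\omega^{k+1})$ and is absorbed by the second one. Hence $\mathcal LH\leq0$ in the annulus for small $\mu$.

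Let $\chi(r)$ be a rescaled smooth step function which vanishes for $r\leq r_1$ and equals one for $r\geq r_1+\omega$. Since $|W-r/\omega|\leq4$, we have $\mathcal L(\chi H)\leq\mu^{-C}e^{\Lambda(r_1/\omega+5)}$ in the disc $r\leq r_2$, and $\chi H\geq e^{\Lambda(r_2/\omega-4)}$ on its boundary. For $|y_0|<\delta$, It\^o's formula gives
$$
{\bf P}(\tau_{B_\varepsilon}\leq T)\leq T\mu^{-C}\exp\Big(-\Lambda\Big(\frac{r_2-r_1}\omega-9\Big)\Big)
\leq T\mu^{-C}\exp\Big(-\frac{c\,\mu^{-6/(k+3)}}{\ln^2\mu}\Big),
$$
because $r_2-r_1\geq cj^{-2}$ and $\omega\leq2\mu^{2/(k+3)}$. The right-hand side tends to zero for $T=\exp(\mu^{-p})$ with $p<6/(k+3)$, as required.

\begin{thebibliography}{99}

\bibitem{Sul} O. Sultanov, \emph{White noise perturbation of locally stable dynamical systems}, arXiv:1509.07323.

\bibitem{Sei} P. Seibert, \emph{Stability under perturbations in generalized dynamical systems}, in: International Symposium on Nonlinear Differential Equations and Nonlinear Mechanics, Academic Press, New York, 1963.

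\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, Heidelberg, 2012.

\bibitem{FFR} A. Fathi, A. Figalli, L. Rifford, \emph{On the Hausdorff dimension of the Mather quotient}, Comm. Pure Appl. Math. 62 (2009), 445--500; arXiv:0711.1359.

\bibitem{BHN} H. Berestycki, F. Hamel, N. Nadirashvili, \emph{Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena}, Comm. Math. Phys. 253 (2005), 451--480.

\bibitem{BCP} Y. Bakhtin, H.-B. Chen, Z. Pajor-Gyulai, \emph{Rare transitions in noisy heteroclinic networks}, arXiv:2205.00326.

\bibitem{LLZ} S. Liu, Y. Lou, M. Zhou, \emph{Principal eigenvalue for some elliptic operators with large drift: Neumann boundary conditions}, arXiv:2405.09031.

\bibitem{Con} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS Regional Conference Series in Mathematics 38, Amer. Math. Soc., Providence, 1978.

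\bibitem{FP} C. Fefferman, D. H. Phong, \emph{On positivity of pseudo-differential operators}, Proc. Nat. Acad. Sci. USA 75 (1978), 4673--4674.

\bibitem{KS} N. V. Krylov, M. V. Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Math. USSR Izv. 16 (1981), 151--164.

\bibitem{GG} M. Ghisi, M. Gobbino, \emph{Higher order Glaeser inequalities and optimal regularity of roots of real functions}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 12 (2013), 1001--1021.

\bibitem{Loj} S. \L ojasiewicz, \emph{Triangulation of semi-analytic sets}, Ann. Scuola Norm. Sup. Pisa (3) 18 (1964), 449--474.

\end{thebibliography}

\end{document}
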